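\documentclass[a4paper,10pt]{scrartcl}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage{a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Var}{Var}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\begin{center}
{\LARGE Counting molecules by photon antibunching:\\
A short proof of the central limit theorem,\\[0.1cm] with the optimal rate}\\[0.5cm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Photon coincidences allow a scanning microscope to count fluorescent molecules.
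Proksch, Werner, Keller-Findeisen, Ta and Munk proved a central limit theorem for such
counts, with an error of order $\log(t)^{2/3}t^{-1/6}$ after $t$ excitation pulses.
Since the number of detectors grows with $t$, their proof uses a high-dimensional Gaussian
approximation. We give a short proof whose only non-elementary ingredient is the classical
Berry--Esseen inequality on the line. One conditional expectation makes all estimates
uniform in the number of detectors, and the nonlinearity of the estimator is handled by
splitting the pulses into two halves. The argument gives the optimal order $t^{-1/2}$, and it
needs neither a growth restriction on the number of detectors nor an assumption on the Hessian.
\end{abstract}

\noindent\textit{AMS classification numbers:} 60F05, 62E17, 62P35.

\section{Introduction}

\subsection{Antibunching microscopy}
The mean signal of a fluorescence microscope cannot distinguish a few bright markers from many
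dim ones. Coincidences can, because a marker emits at most one photon per excitation pulse.
An antibunching microscope records them by distributing the light over $m$ detectors and noting,
at each pixel and for each of $t$ pulses, how many detectors respond \citep{ta15}.
From such data \citet{pwktm} construct an estimator $\widehat N_R$ of the number $N_R$ of markers
in a region $R$. Their main theorem (Theorem~4.2 there) states that
\begin{equation}\label{eq:old}
\sup_{s\in\R}\Big|\Prob\big(\sqrt t\,(\widehat N_R-N_R)\le s\big)-\Phi(s/\sigma_R)\Big|
\le C\,\frac{\log(t)^{2/3}}{t^{1/6}}
\end{equation}
for large $t$, where $\Phi$ is the standard normal distribution function and $\sigma_R^2$ is the
delta method variance. They assume that $m=m(t)\to\infty$ with $m\le5\log t$, that $R$ contains
a marker, that the brightness in $R$ is constant and below $1/2$, that the map defining
$\widehat N_R$ has a locally bounded Hessian, and that $\sigma_R>0$. The theorem underlies their
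\textit{molecular maps}, which are segmentations of the image with simultaneous confidence
intervals for the counts.

\subsection{Towards a short proof}
The difficulty in \eqref{eq:old} is that the estimator is nonlinear, while its definition, its
variance and the dimension of the data all change with $m$. The original proof, the only one we know
of, is written out for a single pixel. It differentiates the inverse of the forward model, controls
the Taylor remainder by a multinomial inequality of \citet{devroye}, and verifies three
moment conditions in order to apply a high-dimensional central limit theorem of \citet{cck}.

For a fixed smooth function of a sample mean, the rate $t^{-1/2}$ is known. It has been derived from
multivariate normal approximation \citep{bg78} and, by \citet{pm16}, from the Stein-type concentration
inequalities of \citet{cs07}; see \citet{cyz26} for recent multivariate results. As \citet{pm16}
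explain, the elementary alternative of applying a tail bound to the remainder loses a logarithm.
To obtain \eqref{eq:old} by any of these routes, one must in addition control the constants as $m$ grows,
and in particular bound $\sigma_R$ from below.

\subsection{Our approach}
We invert the detector response pulse by pulse. The inversion is familiar in quantum optics, where it is
known to be exact when there are no more photons than detectors \citep{ksvs18,krish24,f26}, and
\citet{pwktm} also use that the bias vanishes in this case. We read exactness as a statement about
conditional expectations. The Rao--Blackwell inequality \citep{blackwell} then shows that
$\sigma_R^2$ is at least the variance for an ideal photon counter, which does not involve $m$.

For the Taylor remainder we split the sample in two. The remainder is bounded in terms of one
of the halves, and the other half supplies anti-concentration. This device is borrowed from
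local estimates for random walks (see, e.g., \citealp[Chapter~2]{ll10}). We have not seen it
applied to the delta method.

\subsection{Our contribution}
We prove \eqref{eq:old} with the right-hand side $C/\sqrt t$, for any number of pixels and under fewer
assumptions (Theorem~\ref{thm:clt}). There are three steps.
\begin{description}
\item[S1: Inversion.] The estimator is one fixed rational function of a mean of bounded random vectors.
Their dimension, expectation and bound do not depend on $m$.
\item[S2: Variance.] The ideal variance is positive whenever $\sigma_R$ is, because a quadratic
polynomial cannot take the same value at $0$, $1$ and $2$.
\item[S3: Splitting.] The one-dimensional Berry--Esseen inequality, applied to the sample and to its two halves,
gives the bound.
\end{description}
Section~\ref{sec:model} recalls the model, Section~\ref{sec:counting} states the results, and
Section~\ref{sec:discussion} discusses their scope. The proofs are in Appendix~\ref{app:proofs} and use
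no result of \citet{pwktm}.

\section{Modelling, notation and prerequisites}\label{sec:model}

We write $\|\cdot\|$ for the Euclidean norm and $e_1,\dots,e_m$ for the unit vectors of $\R^m$, where
$m\ge2$, and we put $e_0=0$.

The model is that of \citet{pwktm}. A finite grid of pixels carries $N$ markers, and neither the grid
nor the markers depend on $t$. Marker $j$ has position $x_j$ and brightness $p_j$. During a pulse
focused on the pixel $x$, it contributes one photon with probability
\[
\pi_j(x)=p_j\,h(x-x_j),
\]
and none otherwise. Here $h$ is the point spread function, with $0\le h\le h(0)=1$. The markers act
independently, so the total number $K_x$ of photons satisfies
\begin{equation}\label{eq:moments}
\Ex K_x=s_1(x),\qquad \Ex K_x(K_x-1)=s_1(x)^2-s_2(x),\qquad\text{where}\quad
s_l(x)=\sum_{j=1}^N\pi_j(x)^l .
\end{equation}
Each photon goes to one of the $m$ detectors, independently and uniformly. We observe only the number
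$M_x\le K_x$ of detectors that are hit. The response matrix
\[
A=\big(\Prob(\text{$i$ detectors are hit}\mid\text{$k$ photons})\big)_{i,k=1}^m
\]
is upper triangular, with diagonal entries $A_{kk}=\prod_{l=0}^{k-1}(1-l/m)>0$. Different pulses and
pixels are independent. The data at $x$ are the relative frequencies $\widehat E_x\in\R^m$, that is,
the average of $e_{M_x}$ over $t$ pulses. Their expectation is $E_x=\Ex e_{M_x}$.

Our one prerequisite is the Berry--Esseen inequality \citep[Section~XVI.5, Theorem~1]{feller}.
If $\xi_1,\dots,\xi_n$ are i.i.d.\ real random variables with mean $0$ and variance
$\sigma^2\in(0,\infty)$, then
\begin{equation}\label{eq:BE}
\sup_{u\in\R}\Big|\Prob(\xi_1+\dots+\xi_n\le u)-\Phi\Big(\frac{u}{\sigma\sqrt n}\Big)\Big|
\le\frac{3\,\Ex|\xi_1|^3}{\sigma^3\sqrt n}.
\end{equation}

\section{Statistical molecule counting}\label{sec:counting}

The count for $R$ is computed from a set $I$ of pixels, the \textit{window}, which may be $R$ itself
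or an enlargement of it. For $l=1,2$, let $H_l$ be the sum of $h(x-x')^l$ over all pixels $x$ of the grid.
As in \citet{pwktm}, it is taken not to depend on $x'$. Guided by \eqref{eq:moments}, define for
$w=(w_{x,k})_{x\in I,\,k\ge1}$
\begin{gather*}
a(w)=\sum_{x\in I}\sum_k k\,w_{x,k},\qquad
b(w)=\sum_{x\in I}\Big[\Big(\sum_k k\,w_{x,k}\Big)^2-\sum_k k(k-1)\,w_{x,k}\Big],\\
f(w)=\frac{H_2}{H_1^2}\,\frac{a(w)^2}{b(w)},
\end{gather*}
with $f(w)=0$, say, if $b(w)=0$. Let $\widehat\cE=(\widehat E_x)_{x\in I}$ and $\cE=(E_x)_{x\in I}$, and let
$\Sigma_R$ be the block diagonal covariance matrix of $(e_{M_x})_{x\in I}$. The estimator and its
delta method variance are
\begin{equation}\label{eq:estimator}
\widehat N_R=\Psi(\widehat\cE),\qquad \sigma_R^2=\nabla\Psi(\cE)^T\Sigma_R\nabla\Psi(\cE),
\qquad\text{where}\quad\Psi(y)=f\big((A^{-1}y_x)_{x\in I}\big).
\end{equation}

These are the quantities of \citet{pwktm}, who estimate $s_1(x)$ and $s_2(x)$ by the first two coordinates of
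$g^{-1}(A^{-1}\widehat E_x)$. Indeed, by their definition, $w=g(s)$ means that $w_k$ is the coefficient of $z^k$ in
$\sum_{n=1}^mS_n(z-1)^n/n!$, where the $S_n$ are polynomials in $s$ with $S_1=s_1$ and $S_2=s_1^2-s_2$.
Differentiating at $z=1$ gives $s_1=\sum_kkw_k$ and $s_2=s_1^2-\sum_kk(k-1)w_k$.\footnote{For $m>N$, their
Appendix~A.3 alters the columns of index greater than $N$ in two upper triangular matrices. This changes
neither $\widehat N_R$ nor $\sigma_R$, since every $e_{M_x}$ is supported on the first $N$ coordinates.}

The population counterpart of $\widehat N_R$ is
\begin{equation}\label{eq:theta}
\theta_R=\frac{H_2}{H_1^2}\,\frac{\big(\sum_{x\in I}s_1(x)\big)^2}{\sum_{x\in I}s_2(x)}.
\end{equation}
The physical assumptions serve to identify $\theta_R$ with $N_R$. The following is the exact form of
Assumption~4.1 of \citet{pwktm} and of the requirement on the window stated in their Section~7.2;
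see also Remark~\ref{rem:clt}(ii).

\begin{ass}\label{ass:bright}
The markers in $R$ have a common brightness $p>0$. The window collects all of their light and no
light from other markers.
\end{ass}

\begin{thm}\label{thm:clt}
Suppose that the probabilities $\pi_j(x)$, $1\le j\le N$, $x\in I$, are smaller than $1$ and not all zero.
Then there is a constant $C$, independent of $t$ and $m$, such that
\begin{equation}\label{eq:clt}
\sup_{s\in\R}\Big|\Prob\big(\sqrt t\,(\widehat N_R-\theta_R)\le s\big)-\Phi(s/\sigma_R)\Big|\le\frac{C}{\sqrt t}
\end{equation}
for all $t\ge2$ and all $m\ge\max(N,2)$ for which $\sigma_R>0$. Under Assumption~\ref{ass:bright},
$\theta_R=N_R$.
\end{thm}

\begin{rem}\label{rem:clt}\leavevmode
\begin{itemize}
\item[(i)] Theorem~\ref{thm:clt} contains \eqref{eq:old}. If Assumption~\ref{ass:bright} holds with
$N_R\ge1$ and $p<1/2$, then the $\pi_j(x)$ are smaller than $1/2$ and not all zero. If $m(t)\to\infty$, then
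$m(t)\ge\max(N,2)$ for large $t$. The conditions $m\le5\log t$ and on the Hessian are not needed.

\item[(ii)] The identity $\theta_R=N_R$ is not an additional restriction. The original proof uses it when it
replaces $N_R$ by the population value of $\Psi$, and \eqref{eq:old} is false without it. Indeed, if
$\theta_R\ne N_R$, then $\Prob(\widehat N_R\le N_R)$ tends to $0$ or $1$, because $\widehat N_R\to\theta_R$ in
probability, whereas \eqref{eq:old} requires the limit $1/2$.

\item[(iii)] The proof shows that $\sigma_R>0$ holds automatically if some pixel of the window receives light
from two markers. The condition cannot be dropped altogether: for one marker and one pixel, $\sigma_R=0$.

\item[(iv)] The order $t^{-1/2}$ cannot be improved in general. Take $N=1$ and $I=\{x,y\}$ with
$\pi_1(x)=2\pi_1(y)\in(0,1)$. Then $\sigma_R>0$, because $P_x(1)\neq0$ in \eqref{eq:gradient} below. The estimator
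equals $\theta_R$ whenever the total photon counts at the two pixels satisfy $Y_x=2Y_y>0$. By the local
limit theorem for the centered walk $Y_x-2Y_y$, this event has probability of order $t^{-1/2}$. The normal
law, however, has no atoms.
\end{itemize}
\end{rem}

The coverage of the molecular map follows. Let $\widehat\sigma_R^2$ be obtained from \eqref{eq:estimator} by
substituting $\widehat\cE$ for $\cE$, both in the gradient and in $\Sigma_R$.

\begin{cor}\label{cor:map}
Let $\alpha\in(0,1)$ and $m=m(t)\ge\max(N,2)$. Let $\mathcal R$ be a random family of regions with windows,
chosen independently of the counting data. Suppose that, with probability at least $1-\alpha/2-o(1)$,
all its members satisfy Assumption~\ref{ass:bright} and the hypotheses of Theorem~\ref{thm:clt}, including
$\sigma_R>0$. Then, with $z=\Phi^{-1}\big(1-\alpha/(4|\mathcal R|)\big)$,
\[
\liminf_{t\to\infty}\Prob\Big(|\widehat N_R-N_R|\le z\,\widehat\sigma_R/\sqrt t\ \text{ for all }R\in\mathcal R\Big)
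\ge1-\alpha .
\]
\end{cor}

\section{Discussion and outlook}\label{sec:discussion}

\subsection{Summary}
With a fixed specimen, a growing number of detectors does not make the counting problem high-dimensional.
After inversion, the detectors only add bounded, conditionally centered noise to the output of an ideal photon
counter. Such noise preserves the mean and cannot lower the variance, so a single delta method bound covers all $m\ge N$.

\subsection{Future work}
Like the original theorem, ours does not treat the bias that arises when more photons than detectors can occur
in one pulse. We have also made no attempt to optimize the dependence of $C$ on $N$ and on the brightness.
Both questions matter for densely labeled samples.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:clt}}

We begin with the splitting argument.

\begin{lem}\label{le:split}
Let $X$ be a random vector in $\R^d$ with mean $q$ and $\|X-q\|\le B$. Let $f:\R^d\to\R$ be measurable, and
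suppose that for some $v\in\R^d$ and $L,r>0$,
\begin{equation}\label{eq:taylor}
|f(q+w)-f(q)-v^Tw|\le L\|w\|^2\qquad\text{whenever }\|w\|\le r .
\end{equation}
If $\sigma^2=\Var(v^TX)>0$, then the average $\bar X$ of $t\ge2$ independent copies of $X$ satisfies
\[
\sup_{s\in\R}\Big|\Prob\big(\sqrt t\,(f(\bar X)-f(q))\le s\big)-\Phi(s/\sigma)\Big|
\le\frac{B^2}{r^2t}+\frac{14LB^2+24\|v\|B}{\sigma\sqrt t}.
\]
\end{lem}

\begin{proof}
Let $U_n$ be a sum of $n$ independent copies of $X-q$, so that $\Ex\|U_n\|^2\le nB^2$. Since
$\Ex|v^T(X-q)|^3\le\|v\|B\sigma^2$, the error in \eqref{eq:BE} for $v^TU_n$ is at most $3\|v\|B/(\sigma\sqrt n)$.
As $\Phi'\le1/2$, it follows that
\begin{equation}\label{eq:anti}
\Prob\big(|v^TU_n-u|\le\delta\big)\le\frac{\delta+6\|v\|B}{\sigma\sqrt n}\qquad(u\in\R,\ \delta\ge0).
\end{equation}

Put $U=t(\bar X-q)$, $T=t\,(f(\bar X)-f(q))$ and $u=s\sqrt t$. Write $U=U'+U''$, where $U'$ collects the first
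$\lfloor t/2\rfloor$ summands. The two halves are independent, and each has at least $t/3$ summands.
If $\|U\|\le rt$, then \eqref{eq:taylor} gives
\[
|T-v^TU|\le L\|U\|^2/t\le\max(\delta',\delta''),\qquad\text{where}\quad
\delta'=4L\|U'\|^2/t,\quad\delta''=4L\|U''\|^2/t .
\]
If exactly one of $T\le u$ and $v^TU\le u$ holds, then $|v^TU-u|\le|T-v^TU|$. Therefore
\[
\big|\Prob(T\le u)-\Prob(v^TU\le u)\big|
\le\Prob(\|U\|>rt)+\Prob\big(|v^TU-u|\le\delta'\big)+\Prob\big(|v^TU-u|\le\delta''\big).
\]
The first term on the right is at most $B^2/(r^2t)$ by Chebyshev's inequality. For the second, condition on $U'$.
This fixes $\delta'$, so \eqref{eq:anti} applies to $U''$, with $u-v^TU'$ in place of $u$. Taking expectations,
\[
\Prob\big(|v^TU-u|\le\delta'\big)\le\frac{\Ex\delta'+6\|v\|B}{\sigma\sqrt{t/3}}
\le\frac{\sqrt3\,(4LB^2+6\|v\|B)}{\sigma\sqrt t}.
\]
Exchanging the halves gives the same bound for the third term. Finally,
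$|\Prob(v^TU\le u)-\Phi(s/\sigma)|\le3\|v\|B/(\sigma\sqrt t)$ by \eqref{eq:BE}. Adding the four bounds proves the lemma.
\end{proof}

Now let $m\ge\max(N,2)$.

\medskip\noindent\textbf{S1: Inversion.}
For a single pulse at each pixel, put
\[
X=(A^{-1}e_{M_x})_{x\in I},\qquad X^0=(e_{K_x})_{x\in I},\qquad q=\Ex X^0 .
\]
By \eqref{eq:estimator}, $\widehat N_R=f(\bar X)$, where $\bar X$ is the average of $t$ independent copies of $X$.
Since $K_x\le N\le m$, the definition of $A$ says that $\Ex[e_{M_x}\mid K_x]=Ae_{K_x}$. The pixels are independent, so
\begin{equation}\label{eq:key}
\Ex[X\mid X^0]=X^0,\qquad\text{and in particular}\quad\Ex X=q .
\end{equation}
As $M_x\le N$ and $A$ is upper triangular, $A^{-1}e_{M_x}$ is supported on the first $N$ coordinates. There it
is either zero or a column of the inverse of the leading $N\times N$ block of $A$. This block has entries in $[0,1]$
and diagonal entries at least $N!/N^N$. By Cramer's rule, $\|X-q\|\le B$ for a constant $B$ independent of $m$.

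We may thus work in $\R^{N|I|}$, where $f$, $X^0$ and $q$ do not depend on $m$. By \eqref{eq:moments},
\[
a(q)=\sum_{x\in I}s_1(x)>0,\qquad b(q)=\sum_{x\in I}s_2(x)>0,\qquad f(q)=\theta_R>0 .
\]
Hence $f$ is smooth near $q$, and \eqref{eq:taylor} holds with $v=\nabla f(q)$ and constants $L,r$, all independent
of $m$. The chain rule turns \eqref{eq:estimator} into $\sigma_R^2=\Var(v^TX)$.

\medskip\noindent\textbf{S2: Variance.}
A conditional expectation has no larger variance than the variable itself, so \eqref{eq:key} gives
\[
\sigma_R^2\ge\sigma_0^2:=\Var(v^TX^0),
\]
and $\sigma_0$ does not depend on $m$. We show that $\sigma_R>0$ implies $\sigma_0>0$. Logarithmic
differentiation of $f$ gives $v_{x,k}=P_x(k)$, where
\begin{equation}\label{eq:gradient}
P_x(k)=\theta_R\Big(\frac{2k}{a(q)}-\frac{2s_1(x)k-k(k-1)}{b(q)}\Big)
\end{equation}
is a polynomial of degree exactly two with $P_x(0)=0$. Thus $\sigma_0^2=\sum_{x\in I}\Var P_x(K_x)$.

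Suppose that at some $x\in I$ two of the $\pi_j(x)$ are positive. All $\pi_j(x)$ are smaller than $1$, so $K_x$ takes each
of the values $0,1,2$ with positive probability. The quadratic $P_x$ is not constant on these three points, and
hence $\sigma_0>0$. If there is no such pixel, then $K_x\le1$ for all $x\in I$. In that case $M_x=K_x$, and $Ae_1=e_1$ gives
$X=X^0$, so that $\sigma_0=\sigma_R>0$.

\medskip\noindent\textbf{S3: Splitting.}
Apply Lemma~\ref{le:split}. The quantities $B,L,r,v$ do not depend on $m$, and $\sigma=\sigma_R\ge\sigma_0>0$.
This proves \eqref{eq:clt}. Under Assumption~\ref{ass:bright} we have $\sum_{x\in I}s_l(x)=N_R\,p^lH_l$ for $l=1,2$,
and \eqref{eq:theta} becomes $\theta_R=N_R$.\hfill$\Box$

\subsection{Proof of Corollary~\ref{cor:map}}
Fix a region and window that satisfy the hypotheses. In the notation of S1,
$\widehat\sigma_R^2=\nabla f(\bar X)^T\widehat V\nabla f(\bar X)$, where $\widehat V$ is block diagonal and its blocks are the
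empirical covariance matrices of the vectors $A^{-1}e_{M_x}$. These vectors are bounded uniformly in $m$. Chebyshev's
inequality and the continuity of $\nabla f$ at $q$ therefore give $\widehat\sigma_R^2-\sigma_R^2\to0$ in probability.
Since $\sigma_R\ge\sigma_0>0$, also $\widehat\sigma_R/\sigma_R\to1$. By Theorem~\ref{thm:clt} and Slutsky's lemma,
$\sqrt t\,(\widehat N_R-N_R)/\widehat\sigma_R$ is asymptotically standard normal.

Now condition on a value of $\mathcal R$ whose members all satisfy the hypotheses. By independence, each interval
fails with probability $\alpha/(2|\mathcal R|)+o(1)$. The error term is uniform, because a finite grid admits only
finitely many such families. By the union bound, some interval fails with conditional probability at most $\alpha/2+o(1)$.
The remaining values of $\mathcal R$ have total probability at most $\alpha/2+o(1)$.\hfill$\Box$

\end{document}
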